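# A Cube-Root Limit on the Speedup of Distributed Random Projection Algorithms under Drifting Constraint Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex minimization by $n$ agents that access the feasible set only by projecting onto random components of it, each available for one round. We ask how far additional agents can reduce the effect of the regularity constant $c$ of the components. The answer depends on the drift $\theta$, the total variation distance between consecutive sampling distributions. Let $S=\min\{T,\max\{\theta^{-1/3},1/(c\theta)\}\}$. In high dimension, and for $c$ above a universal constant, every algorithm has worst-case normalized mean square error $\Omega(\min\{1,c/(TS)\})$ after $T$ rounds. This holds for every $n$, even with free communication and a known quadratic cost. For a known cost and $n\ge S$, an accelerated algorithm on a single-hop broadcast network attains the bound up to a constant factor. For private costs with noisy subgradients, it incurs an additional $O(1/T)$ term that does not depend on $c$.

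## 1. Introduction

Random projection algorithms are designed for constraints that are too numerous to process together or that are revealed only over time. Each iteration projects onto one sampled component of the feasible set. Zhu et al. [1] combined this technique with asynchronous broadcast, following the centralized, synchronous, and gossip-based versions in [2–4]. These analyses use a regularity condition: the squared distance to the feasible set is at most $c$ times the expected squared distance to a sampled component.

The constant $c$ can be very large. For $\delta$-strongly convex costs with subgradients bounded by $L$, the error bound in [1, Theorem 6] contains a term of order $c\alpha L^2/\delta$, where $\alpha$ is the stepsize. At the usual scale $\alpha\approx1/(\delta T)$, this is $cL^2/(\delta^2T)$. The term does not decrease with the number of agents, although $n$ agents see $n$ times as many constraints.

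When the sampling distribution is fixed, parallel sampling is known to help [5, 6]. In particular, the accelerated method of Woodworth and Srebro [7], applied to the mean squared distance, halves the feasibility error in $O(\sqrt c+c/n)$ rounds. Limits on the useful number of workers in decentralized stochastic optimization, again for fixed distributions, are given in [8, 9].

However, the regularity conditions in [1, 4] are imposed at each time separately and allow the distribution to change. This freedom matters when the environment supplies the constraints. If the distribution moves by $\theta$ per round, it remains nearly constant for about $1/\theta$ rounds, so one might expect a speedup of that order. We show that the attainable speedup is much smaller. Our contributions are the following.

- (i) We prove a lower bound for all randomized algorithms that use each component only in the round in which it is drawn. For large $c$ and high dimension, no number of agents improves on $cL^2/(\delta^2T)$ by more than a factor of order $S$, unless the trivial error $O(L^2/\delta^2)$ is already smaller. When $\theta\ge c^{-3/2}$, we have $S\le\theta^{-1/3}$. When the drift is unrestricted, as in [1], we have $S=1$.
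- (ii) We give an algorithm for single-hop networks that attains this limit with $n\ge S$ agents and one projection per agent per round. Private costs add a term independent of $c$.
- (iii) For $\theta\ge c^{-3/2}$, we also determine the optimal error for smaller $n$, up to a factor $\log^2(2T)$.

The closest obstruction that we know concerns communication. Changing the graph can prevent accelerated consensus [10], even when few edges change at a time [11]. In our setting communication is free, and the feasible set and the solution never change. The fixed solution also distinguishes our exponent from the cube root in nonstationary optimization [12], which comes from tracking a moving minimizer.

Our lower bound builds on chain constructions [13] and on the even–odd splitting and random rotation used in [14], where $1/T^2$ bounds for fixed proximal oracles are proved. The new ingredient is a rarely sampled component with a moving gap, together with its regularity estimate. Our algorithm combines a quadratic penalty [15], accelerated stochastic approximation [7, 16], a proximal anchor as in gradient sliding [17], and restarts. What is new there is the analysis under drift.

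Section 2 gives the model, the algorithm, and the assumptions. Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

*Notation.* Norms are Euclidean. For a closed convex set $\mathcal Y$, we write $P_{\mathcal Y}$ for the projection onto it and $\rho(\mathbf x,\mathcal Y)$ for the distance to it. The total variation distance is $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$. The symbol $\asymp$ denotes equality up to universal constant factors.

## 2. Algorithm Description and Assumptions

The agents $i=1,\dots,n$ seek the solution $\mathbf x^*$ of

$$
\text{minimize }\ \phi(\mathbf x)=\frac1n\sum_{i=1}^n\phi_i(\mathbf x)\qquad\text{subject to }\ \mathbf x\in\mathcal X=\bigcap_{i=1}^n\bigcap_{j\in\Theta_i}\mathcal X_i^j. \tag{1}
$$

In round $t$, agent $i$ draws an index $\omega_i(t)\in\Theta_i$ from a distribution $\mu_{i,t}$. All maps below are assumed measurable.

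### 2.1. Algorithm Description

**The class of algorithms.** In each round of a *random projection algorithm*, every agent $i$ selects at most $M$ points and receives their projections onto $\mathcal X_i^{\omega_i(t)}$. Here $M$ is any fixed integer. Agents may also request noisy subgradients.

The selected points may depend on private randomness, the distributions, the drawn indices, the subgradients, and everything any agent observed in earlier rounds. They may not depend on projections returned in the same round. These projections are the only access to the components. After $T$ rounds, the algorithm returns any estimate $\hat{\mathbf x}$.

The class places no limit on memory or communication. It contains the algorithm of [1], for every network and every choice of parameters, if each clock tick is counted as a round.

**The proposed algorithm.** Its basic unit is a *block* of $k$ rounds, which starts from a point $\mathbf v$ in a known ball $\mathcal B\supseteq\mathcal X$. Number the rounds of the block $t=1,\dots,k$, and put

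$$
a=\frac1{40}\min\Big\{1,\frac nk\Big\},\qquad a_t=at,\qquad A_t=\sum_{s=1}^ta_s,\qquad A=A_k .
$$

Starting from $\mathbf x_0=\mathbf z_0=\mathbf v$, compute

$$
\begin{aligned}
\mathbf y_t&=(A_{t-1}\mathbf x_{t-1}+a_t\mathbf z_{t-1})/A_t,\\
\mathbf g_t&=\frac1n\sum_{i=1}^n\Big(\mathbf y_t-P_{\mathcal X_i^{\omega_i(t)}}[\mathbf y_t]\Big),\\
\mathbf z_t&=\arg\min_{\mathbf z\in\mathcal B}\Big\{a_t\langle\mathbf g_t,\mathbf z\rangle+\sigma a_t\varphi_t(\mathbf z)+\frac{a_t}{2A}\|\mathbf z-\mathbf v\|^2+\frac12\|\mathbf z-\mathbf z_{t-1}\|^2\Big\},\\
\mathbf x_t&=(A_{t-1}\mathbf x_{t-1}+a_t\mathbf z_t)/A_t .
\end{aligned} \tag{2}
$$

If the cost $\phi$ is *known* to all agents, take $\varphi_t=\phi$. If the costs are *private*, take

$$
\varphi_t(\mathbf z)=\Big\langle\frac1n\sum_{i=1}^n\big(\nabla\phi_i(\mathbf z_{t-1})+\boldsymbol\epsilon_i(t)\big),\mathbf z\Big\rangle,
$$

where $\nabla\phi_i$ is a subgradient and $\boldsymbol\epsilon_i(t)$ is its error. The block reports $\mathbf x_k$ and passes $\mathbf v^+=(\mathbf x_k+\mathbf z_k)/2$ to the next block.

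Blocks are grouped into epochs $j=0,1,\dots$. Given a parameter $K$, which is a power of two or infinite, epoch $j$ uses

$$
k=\min\{K,2^j\},\qquad Q=2^j/k\ \text{ blocks},\qquad \sigma=\frac{16}{\delta QA}. \tag{3}
$$

The output of an epoch is the average of its $Q$ reported points, and the next epoch starts there. Epoch $0$ starts anywhere in $\mathcal B$. The estimate $\hat{\mathbf x}$ is the output of the last completed epoch.

On a single-hop network, every agent can maintain a copy of (2) if each agent broadcasts one vector per round.

### 2.2. Assumptions

**Assumption 1.** The indices $\omega_i(t)$ are mutually independent, and those of round $t$ are independent of the past. For some $\theta\in[0,1]$, we have $\|\mu_{i,t+1}-\mu_{i,t}\|_{\rm TV}\le\theta$ for all $i$ and $t$.

**Assumption 2.** The components are closed and convex, and $\mathcal X$ is nonempty and lies in a known closed ball $\mathcal B$. Each $\phi_i:\mathbb R^d\to\mathbb R$ is $\delta$-strongly convex, and its subgradients on $\mathcal B$ have norm at most $L$.

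Assumption 2 implies that $\mathcal B$ has diameter at most $2L/\delta$.

**Assumption 3.** For some $c\ge1$, all $t$, and all $\mathbf x\in\mathbb R^d$,

$$
\rho^2(\mathbf x,\mathcal X)\le\frac cn\sum_{i=1}^n\mathbb E\big[\rho^2(\mathbf x,\mathcal X_i^{\omega_i(t)})\big].
$$

In [1], regularity is required of each agent separately. Our lower bound instances satisfy that stronger condition, because all their agents use the same components and distributions.

**Assumption 4.** Given the past, the errors $\boldsymbol\epsilon_i(t)$ are independent across agents, have mean zero, and have second moments at most $\nu^2$.

## 3. Main Results

Define

$$
S_\theta=\max\Big\{\theta^{-1/3},\frac1{c\theta}\Big\},\qquad S=\min\{T,S_\theta\},\qquad c_1=20800,
$$

with $S_\theta=\infty$ when $\theta=0$. We have not optimized the constants. The first result is the lower bound.

**Theorem 5.** *There is a universal $c_0>0$ with the following property. Let $c\ge c_1$, $\theta\in[0,1]$, $L,\delta>0$, and $n,M,T\ge1$. In some dimension $d\le\operatorname{poly}(T)\log(2nM)$:*

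*(a) Every random projection algorithm has an instance satisfying Assumptions 1–4 on which*

$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge c_0\frac{L^2}{\delta^2}\min\Big\{1,\frac c{TS}\Big\}.
$$

*(b) If $n\le\min\{c,c^2\theta\}$, the same statement holds, possibly in a different such dimension, with the bound*

$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge\frac{c_0}{\log^2(2T)}\frac{L^2}{\delta^2}\min\Big\{1,\frac c{nT}\Big\}.
$$

*In both cases, all agents share one known quadratic cost, one finite family of components, and one sequence of sampling distributions.*

The second result is the corresponding upper bound.

**Theorem 6.** *Let Assumptions 1–4 hold. Let $K$ be the largest power of two not exceeding $\max\{\theta^{-1/3},1/(4c\theta)\}$, with $K=\infty$ if $\theta=0$. For a universal constant $C$ and every $T\ge1$, algorithm (2)–(3) satisfies*

$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le C\,\frac{cL^2}{\delta^2T\min\{n,S\}}+C\,\frac{L^2+\nu^2/n}{\delta^2T}.
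$$

*The second term is absent when the cost is known.*

Let $\mathcal E$ denote the smallest mean square error that a random projection algorithm can guarantee over all instances and dimensions.

**Corollary 7.** *Let $c\ge c_1$. Suppose that the cost is known, or that the costs are private with $\nu\le L$ and $\theta\ge c^{-2}$. For every $n\ge S$,*

$$
\mathcal E\asymp\frac{L^2}{\delta^2}\min\Big\{1,\ \frac c{T^2}+\frac{\min\{c\,\theta^{1/3},\,c^2\theta\}}T\Big\}. \tag{4}
$$

*If in addition $\theta\ge c^{-3/2}$, then for every $n\ge1$ the error $\mathcal E$ is within a factor $O(\log^2(2T))$ of*

$$
\frac{L^2}{\delta^2}\min\Big\{1,\ \frac cT\Big(\frac1n+\theta^{1/3}\Big)\Big\}. \tag{5}
$$

*Proof.* Every point of $\mathcal B$ has squared error at most $4L^2/\delta^2$. If $\theta\ge c^{-2}$, then $S\le c$, so for $\nu\le L$ the first term of Theorem 6 absorbs the second. Theorems 5(a) and 6 now give (4).

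If $\theta\ge c^{-3/2}$, then $S_\theta=\theta^{-1/3}\le\sqrt c\le\min\{c,c^2\theta\}$. Hence Theorem 5(b) covers all $n\le S_\theta$. The term $c/T^2$ exceeds $c\theta^{1/3}/T$ only when $T<S_\theta$, and then both are at least one. This gives (5). $\square$

The hypotheses of [1] allow $\theta=1$. In that case $S=1$, and the optimal error is of order $(L^2/\delta^2)\min\{1,c/T\}$ for every $n$. Under those hypotheses, no change of stepsize, protocol, or network can therefore remove the factor $c$ from the finite-time error or divide it by the number of agents.

## 4. Analysis of Lower Bounds

It suffices to treat $\delta=1$ and $L=2$, with $\mathcal B$ the unit ball. Dilating the sets by $L/(2\delta)$ and rescaling the cost gives the general case and preserves $c$ and $\theta$.

The construction is a chain of constraints with hidden directions. Two frequent components enforce its even and odd links, and together they reveal at most one direction per round. A rare component enforces all links outside a gap of length about $\ell$, placed at the current limit of the algorithm's knowledge. We will show that probability about $\ell^{-2}+1/c$ for this component suffices for regularity. Moving it once in $\ell$ rounds costs a drift of about $\ell^{-3}+1/(c\ell)$, which explains both branches of $S_\theta$.

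**Parameters.** Fix integers $\ell,\tau\ge1$ and a number $\pi\in[c_1/c,1]$, to be chosen at the end. Set

$$
Q=\lceil T/\tau\rceil,\qquad b=2\ell,\qquad m=2\ell Q,\qquad \kappa=\sqrt{\frac{c_1}{\pi c}}\le1,
$$

$$
p=\frac{(\kappa+1/b)^2}8\le\frac12,\qquad h=\min\Big\{\frac1{2\sqrt m},\frac1{m\kappa\sqrt b}\Big\},\qquad\gamma=\frac h{2m}.
$$

Then

$$
mh^2=\min\Big\{\frac14,\frac{\pi c}{4c_1Q\ell^2}\Big\}. \tag{6}
$$

**Sets and cost.** Let $N=m+\lceil8\gamma^{-2}\ln(4m(nMT+1))\rceil$, and write $\mathbf x=(w,s,r)\in\mathbb R^N\times\mathbb R^m\times\mathbb R$. For orthonormal $u_1,\dots,u_m\in\mathbb R^N$, put $\xi_j=\langle u_j,w\rangle$, with the convention $\xi_0=h$. *Link $j$* is the inequality

$$
\xi_{j-1}-\xi_j\le\gamma+\kappa s_j. \tag{7}
$$

For $J\subseteq\{1,\dots,m\}$, let $\mathcal X(J)$ be the set of points in $\mathcal B$ that satisfy the links in $J$ and the conditions

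$$
s\ge0,\qquad\sum_{j=1}^ms_j\le\sqrt b\,r. \tag{8}
$$

The feasible set is $\mathcal X=\mathcal X(\{1,\dots,m\})$. Every agent has the cost $\phi(\mathbf x)=\frac12\|\mathbf x\|^2+r$, which does not depend on the $u_j$.

**Lemma 8.** *The solution is $\mathbf x^*=(\sum_j\xi_j^*u_j,0,0)$, where $\xi_j^*=h-j\gamma\in[h/2,h]$. Moreover, $\|\mathbf x^*\|\le1/2$.*

*Proof.* The point satisfies (7) and (8), and its norm is at most $h\sqrt m\le1/2$. For any $\mathbf x\in\mathcal X$, we have $r\ge0$, and summing the first $j$ links gives $\xi_j\ge\xi_j^*-\kappa\sqrt b\,r$. Therefore

$$
\langle\nabla\phi(\mathbf x^*),\mathbf x-\mathbf x^*\rangle=\sum_j\xi_j^*(\xi_j-\xi_j^*)+r\ge r(1-mh\kappa\sqrt b)\ge0.\qquad\square
$$

The next lemma is the main estimate. Its constants do not depend on the length $m$ of the chain.

**Lemma 9.** *Let $W$ be a nonempty set of at most $b$ consecutive links. For any $\mathbf y$, let $\rho_e,\rho_o,\rho_W$ be its distances to $\mathcal X(\mathrm{even})$, $\mathcal X(\mathrm{odd})$, and $\mathcal X(W^c)$. Then*

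$$
\rho^2(\mathbf y,\mathcal X)\le\frac{c_1}{\kappa^2}\Big(\frac{\rho_e^2}4+\frac{\rho_o^2}4+p\rho_W^2\Big). \tag{9}
$$

*Proof.* Denote the three projections by $\mathbf x^e,\mathbf x^o,\mathbf x^W$, and use the same superscripts for their coordinates. Put

$$
D=\rho_e+\rho_o,\qquad R=\frac{5D}\kappa+\Big(1+\frac1{\kappa b}\Big)\rho_W .
$$

Then $\|\mathbf x^e-\mathbf x^o\|\le D$ and $\|\mathbf x^e-\mathbf x^W\|\le D+\rho_W$. We construct a feasible point within $10R$ of $\mathbf y$.

*Step 1: satisfy all links, ignoring the sum constraint in (8).* Let $s_j'=s_j^e$ for even $j$. For odd $j$, let

$$
s_j'=s_j^o+\big(|\xi^e_{j-1}-\xi^o_{j-1}|+|\xi^e_j-\xi^o_j|\big)/\kappa .
$$

Then $s'\ge0$, and the pair $(\xi^e,s')$ satisfies every link. The pairs $\{j-1,j\}$ with $j$ odd are disjoint, so $\|s'-s^e\|\le D+\sqrt2D/\kappa$. Hence

$$
\|s'-s^W\|\le4D/\kappa+\rho_W. \tag{10}
$$

*Step 2: use this pair to fill the gap of $\mathbf x^W$.* For $0\le j\le m$, define

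$$
\psi_j=\max\{0,1-\operatorname{dist}(j,W)/b\},\qquad d_j=\xi_j^e-\xi_j^W,
$$

so that $d_0=0$. Set

$$
w''=w^W+\sum_{j=1}^m\psi_jd_ju_j,\qquad s_j''=(1-\psi_j)s_j^W+\psi_js_j'+\frac{|\psi_{j-1}-\psi_j|\,|d_{j-1}|}\kappa .
$$

The coordinates of $w''$ obey

$$
\xi''_{j-1}-\xi''_j=(1-\psi_j)(\xi^W_{j-1}-\xi^W_j)+\psi_j(\xi^e_{j-1}-\xi^e_j)+(\psi_{j-1}-\psi_j)d_{j-1}.
$$

The point $\mathbf x^W$ satisfies every link outside $W$, and $\psi_j=1$ on $W$. Thus the right side is at most $\gamma+\kappa s_j''$ for every $j$. Also $s''\ge0$.

By (10) and $|\psi_{j-1}-\psi_j|\le1/b$,

$$
\|s''-s^W\|\le\frac{4D}\kappa+\rho_W+\frac{D+\rho_W}{\kappa b}\le R,\qquad\|w''-w^W\|\le D+\rho_W\le R.
$$

The vector $s''-s^W$ has at most $3b$ nonzero entries, so its entries sum to at most $\sqrt{3b}\,R$. Consequently, $\mathbf x''=(w'',s'',r^W+\sqrt3R)$ satisfies (8) and all links. Its distance from $\mathbf x^W$ is at most $\zeta=\sqrt5R$.

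*Step 3: return to the ball.* By convexity, the point $(\mathbf x''+2\zeta\mathbf x^*)/(1+2\zeta)$ satisfies (8) and all links. It lies in $\mathcal B$, because $\|\mathbf x''\|\le1+\zeta$ and $\|\mathbf x^*\|\le1/2$. Its distance from $\mathbf x^W$ is at most $\zeta+2\zeta\cdot\frac32=4\zeta$. Hence

$$
\rho(\mathbf y,\mathcal X)\le\rho_W+4\sqrt5R\le10R.
$$

Finally, $(1+1/(\kappa b))^2/p=8/\kappa^2$. The Cauchy–Schwarz inequality gives

$$
R^2\le\frac{100+100+8}{\kappa^2}\Big(\frac{\rho_e^2}4+\frac{\rho_o^2}4+p\rho_W^2\Big),
$$

and (9) follows. $\square$

**Sampling distributions.** Divide time into periods of $\tau$ rounds. For $q=1,\dots,Q+1$, define the gap

$$
W_q=\{(q-2)\ell+1,\dots,q\ell\}\cap\{1,\dots,m\}.
$$

In round $\iota=0,\dots,\tau-1$ of period $q$, every agent uses the following distribution.

| Component | Probability |
|---|---|
| $\mathcal X(\emptyset)$ | $1-\pi$ |
| $\mathcal X(\mathrm{even})$ | $\pi(1-p)/2$ |
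| $\mathcal X(\mathrm{odd})$ | $\pi(1-p)/2$ |
| $\mathcal X(W_q^c)$ | $\pi p(1-\iota/\tau)$ |
| $\mathcal X(W_{q+1}^c)$ | $\pi p\,\iota/\tau$ |

After round $T$ the distribution is frozen. If $Q=1$, we keep the initial distribution throughout.

The components intersect in $\mathcal X$. Averaging (9) over the two gaps and using $(1-p)/2\ge1/4$ verifies Assumption 3 with constant $c_1/(\pi\kappa^2)=c$. The drift is zero if $Q=1$. Otherwise, including across period boundaries, it is at most

$$
\frac{\pi p}\tau\le\frac1{4\tau}\Big(\frac{c_1}c+\frac\pi{4\ell^2}\Big). \tag{11}
$$

Call a round *active* if some agent draws an index other than the one in the first row of the table. Let $\mathcal A$ be the event that no period contains more than $\ell$ active rounds up to time $T$.

**Lemma 10.** *If $\Pr(\mathcal A)\ge1/2$, then for every random projection algorithm some choice of $u_1,\dots,u_m$ gives $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge mh^2/64$.*

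*Proof.* Choose the orthonormal vectors uniformly at random. We may assume $\hat{\mathbf x}\in\mathcal B$, since projecting onto $\mathcal B$ cannot increase the error. Condition on the algorithm's randomness and on a sequence of indices in $\mathcal A$. Both are independent of the $u_j$.

Put $k_0=0$. For a round $t$ in period $q$, let $k_t$ be $(q-1)\ell$ plus the number of active rounds in that period up to and including $t$. This sequence is nondecreasing, and $k_T\le m/2$.

Every component $\mathcal X(J)$ drawn in round $t$ omits some link $j$ with

$$
k_{t-1}<j\le k_t+1. \tag{12}
$$

Indeed, $\mathcal X(\emptyset)$ omits link $k_t+1$. In an active round, $k_t>k_{t-1}$ and $k_t\in W_q\cap W_{q+1}$, while each parity component omits link $k_t$ or link $k_t+1$. Fix one such $j$ for each draw.

Consider a simulated run in which each projection onto $\mathcal X(J)$ is replaced by projection onto the larger set $\mathcal X(J\cap\{1,\dots,j-1\})$. By induction and (12), the queries of round $t$ depend only on $u_1,\dots,u_{k_{t-1}}$, and each answer depends only on the corresponding $u_1,\dots,u_{j-1}$. The simulated output depends only on $u_1,\dots,u_{m/2}$, and we assign it the index $j=m/2+1$.

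There are at most $nMT+1$ answers and outputs, all in $\mathcal B$. Given $u_1,\dots,u_{j-1}$, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $N-m$. A uniform unit vector $u$ in $\mathbb R^{k}$ satisfies

$$
\Pr(|\langle u,w\rangle|>\varepsilon)\le2e^{-k\varepsilon^2/2}\qquad\text{for }\|w\|\le1
$$

by [18, Lemma 2.2]. A union bound and the choice of $N$ show that, with probability at least $1/2$, all these points satisfy

$$
|\xi_l|\le\gamma/2\qquad\text{for every }l\ge j. \tag{13}
$$

Under (13), a simulated answer satisfies every link $l>j$, because $s_l\ge0$. Since $j\notin J$, the answer belongs to $\mathcal X(J)$. It is the nearest point of a larger set, so it is also the true projection onto $\mathcal X(J)$. The real and simulated runs therefore coincide. By Lemma 8 and $\gamma\le h/4$,

$$
\|\hat{\mathbf x}-\mathbf x^*\|^2\ge\frac m2\Big(\frac h2-\frac\gamma2\Big)^2\ge\frac{mh^2}{16}.
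$$

This occurs with overall probability at least $1/4$. Averaging over the $u_j$ yields a fixed choice with the stated error. $\square$

*Proof of Theorem 5.* (a) Take $\pi=1$ and $\tau=\ell=\min\{T,\lceil c_1S_\theta\rceil\}$. Then $\mathcal A$ always holds. If $\ell=T$, the drift is zero. Otherwise $\ell\ge c_1S_\theta$, and (11) is at most $\theta/4+\theta/16\le\theta$. Since $Q\ell\le2T$ and $\ell\le2c_1S$, relation (6) gives

$$
mh^2\ge\min\Big\{\frac14,\frac c{16c_1^2TS}\Big\}.
$$

Lemma 10 proves (a).

(b) Take

$$
\pi=\frac{c_1}c,\qquad\ell=\lceil6c_1^2\log_2(2T)\rceil,\qquad\tau=\Big\lfloor\frac\ell{6n\pi}\Big\rfloor .
$$

Since $n\le c$, we have $\ell/(6n\pi)\ge c_1c/n\ge1$, and hence $\tau\ge\ell/(12n\pi)\ge c_1c/(2n)$. The drift is at most $\pi/(2\tau)\le n/c^2\le\theta$.

The number of active rounds in a period is bounded by a binomial variable of mean $n\tau\pi\le\ell/6$. It reaches $\ell$ with probability at most $(e/6)^\ell\le1/(2T)$. Thus $\Pr(\mathcal A)\ge1/2$. Finally, $Q\le1+12c_1nT/c$, so

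$$
mh^2=\frac1{4Q\ell^2}\ge\frac1{4\ell^2(1+12c_1nT/c)}.
$$

Lemma 10 proves (b).

In both cases $m=O(T\log(2T))$ and $\gamma^{-2}\le16m^5$. This gives the stated bound on $d=N+m+1$. $\square$

If every index must have positive probability in every round, one can mix each distribution with the uniform one, using weight $1/(4nT)$. With probability at least $3/4$ the added part is never used, so only the constants $c_0$ and $c_1$ change.

## 5. Error Bounds Analysis

We now prove Theorem 6. A *penalty of mass $\eta$* is a function

$$
f(\mathbf x)=\frac1{2n}\sum_{i=1}^n\int\rho^2(\mathbf x,\mathcal X_i^j)\,\lambda_i(dj),
$$

where each $\lambda_i$ is a nonnegative measure of total mass at most $\eta$. The function $\frac12\rho^2(\cdot,\mathcal Y)$ is convex and has the $1$-Lipschitz gradient $\mathbf x-P_{\mathcal Y}[\mathbf x]$. Hence $f$ is convex and has an $\eta$-Lipschitz gradient. It also satisfies

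$$
\langle\nabla f(\mathbf y),\mathbf y-\mathbf x^*\rangle\ge2f(\mathbf y),\qquad\|\nabla f(\mathbf y)\|^2\le2\eta f(\mathbf y),\qquad f(\mathbf x)\le2f(\mathbf y)+\eta\|\mathbf x-\mathbf y\|^2. \tag{14}
$$

These inequalities follow, respectively, from the variational inequality for projections, the Cauchy–Schwarz inequality, and the triangle inequality.

Let $f_t$ be the penalty defined by $\lambda_i=\mu_{i,t}$. Assumption 3 says that $\rho^2(\cdot,\mathcal X)\le2cf_t$. Given the past, $\mathbf g_t$ has mean $\nabla f_t(\mathbf y_t)$ and variance at most $2f_t(\mathbf y_t)/n$.

**Lemma 11.** *Under the hypotheses of Theorem 6, within any block of length $k\le K$ we can write $f_t=F_t+e_t$, where $F_t$ and $e_t$ are penalties of mass $1$ and $k^{-2}$, respectively, and*

$$
F_{t+1}\le\Big(1+\frac1{4k}\Big)F_t\quad(t<k),\qquad\rho^2(\cdot,\mathcal X)\le2c(F_k+e_t)\quad(t\le k). \tag{15}
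$$

*Proof.* By the choice of $K$, either $k^3\theta\le1$ or $c\theta\le1/(4k)$.

In the first case, let $\lambda_i=\mu_{i,1}\wedge\dots\wedge\mu_{i,k}$ be the largest common minorant of the distributions in the block. Since

$$
\mu_{i,1}-\lambda_i\le\sum_{t<k}(\mu_{i,t}-\mu_{i,t+1})^+,
$$

its mass is at least $1-k\theta\ge1-k^{-2}$. Let every $F_t$ be the penalty defined by the $\lambda_i$, and let $e_t=f_t-F_t$. Then $F_k+e_t=f_t$, and (15) holds.

In the second case, take $F_t=f_t$ and $e_t=0$. Every component contains $\mathcal X$, so

$$
f_{t+1}-f_t\le\frac\theta2\rho^2(\cdot,\mathcal X)\le c\theta f_t.
$$

This gives (15) again. $\square$

The decomposition is used only in the analysis, and the algorithm does not need to know the distributions. Put $G^2=8L^2+2\nu^2/n$ for private costs and $G=0$ for a known cost.

**Lemma 12.** *Under the hypotheses of Theorem 6, every block satisfies*

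$$
\frac{\sigma A\delta}2\,\mathbb E\|\mathbf x_k-\mathbf x^*\|^2\le\mathbb E\|\mathbf v-\mathbf x^*\|^2-\mathbb E\|\mathbf v^+-\mathbf x^*\|^2+2c\sigma^2L^2A+\frac{2\sigma^2G^2A^2}k. \tag{16}
$$

*Proof.* All sums are over $t=1,\dots,k$. Define

$$
Z=\sum\|\mathbf z_t-\mathbf z_{t-1}\|^2,\qquad U=\frac1A\sum a_t\|\mathbf z_t-\mathbf v\|^2 .
$$

*Step 1: the basic iterate relation.* The function minimized in (2) is $(1+a_t/A)$-strongly convex. Comparing its values at $\mathbf z_t$ and $\mathbf x^*$ gives

$$
\begin{aligned}
a_t\langle\mathbf g_t,\mathbf z_t-\mathbf x^*\rangle+\sigma a_t\big(\varphi_t(\mathbf z_t)-\varphi_t(\mathbf x^*)\big)\le{}&\tfrac12\big(\|\mathbf z_{t-1}-\mathbf x^*\|^2-\|\mathbf z_t-\mathbf x^*\|^2-\|\mathbf z_t-\mathbf z_{t-1}\|^2\big)\\
&+\tfrac{a_t}{2A}\big(\|\mathbf v-\mathbf x^*\|^2-\|\mathbf z_t-\mathbf x^*\|^2-\|\mathbf z_t-\mathbf v\|^2\big).
\end{aligned}
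$$

Sum over $t$, and use $\mathbf x_k=\sum a_t\mathbf z_t/A$ and the convexity of the squared norm. We obtain

$$
\sum a_t\langle\mathbf g_t,\mathbf z_t-\mathbf x^*\rangle+\sigma\sum a_t\big(\varphi_t(\mathbf z_t)-\varphi_t(\mathbf x^*)\big)\le\|\mathbf v-\mathbf x^*\|^2-\|\mathbf v^+-\mathbf x^*\|^2-\frac{Z+U}2. \tag{17}
$$

*Step 2: the sampling error.* The point $\mathbf z_{t-1}$ is determined before round $t$. The variance bound, Young's inequality, and $a_t\le n/40$ therefore give

$$
\begin{aligned}
\mathbb E\sum a_t\langle\mathbf g_t-\nabla f_t(\mathbf y_t),\mathbf z_t-\mathbf x^*\rangle&=\mathbb E\sum a_t\langle\mathbf g_t-\nabla f_t(\mathbf y_t),\mathbf z_t-\mathbf z_{t-1}\rangle\\
&\ge-\mathbb E\Big[\frac Z8+\frac1{10}\sum a_tf_t(\mathbf y_t)\Big].
\end{aligned} \tag{18}
$$

*Step 3: the part $F_t$.* By (2),

$$
a_t(\mathbf z_t-\mathbf y_t)=A_t(\mathbf x_t-\mathbf y_t)-A_{t-1}(\mathbf x_{t-1}-\mathbf y_t).
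$$

Smoothness, convexity, and the first inequality in (14) yield

$$
a_t\langle\nabla F_t(\mathbf y_t),\mathbf z_t-\mathbf x^*\rangle\ge a_tF_t(\mathbf y_t)+A_tF_t(\mathbf x_t)-A_{t-1}F_t(\mathbf x_{t-1})-\frac{A_t}2\|\mathbf x_t-\mathbf y_t\|^2 .
$$

Here $A_t\|\mathbf x_t-\mathbf y_t\|^2=(a_t^2/A_t)\|\mathbf z_t-\mathbf z_{t-1}\|^2\le2a\|\mathbf z_t-\mathbf z_{t-1}\|^2$. For $t<k$, relations (14), (15), and $A_t\le ka_t/2$ imply

$$
A_t\big(F_{t+1}(\mathbf x_t)-F_t(\mathbf x_t)\big)\le\frac{A_t}{4k}\big(2F_t(\mathbf y_t)+\|\mathbf x_t-\mathbf y_t\|^2\big)\le\frac{a_t}4F_t(\mathbf y_t)+\frac a2\|\mathbf z_t-\mathbf z_{t-1}\|^2 .
$$

Summation gives

$$
\sum a_t\langle\nabla F_t(\mathbf y_t),\mathbf z_t-\mathbf x^*\rangle\ge AF_k(\mathbf x_k)+\frac34\sum a_tF_t(\mathbf y_t)-2aZ. \tag{19}
$$

*Step 4: movement within the block.* We use the standard argument for Hardy's inequality. From $a_t\mathbf z_t=A_t\mathbf x_t-A_{t-1}\mathbf x_{t-1}$,

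$$
2a_t\langle\mathbf z_t-\mathbf v,\mathbf x_t-\mathbf v\rangle\ge a_t\|\mathbf x_t-\mathbf v\|^2+A_t\|\mathbf x_t-\mathbf v\|^2-A_{t-1}\|\mathbf x_{t-1}-\mathbf v\|^2 .
$$

Summing and applying the Cauchy–Schwarz inequality gives $\sum a_t\|\mathbf x_t-\mathbf v\|^2\le4AU$.

Next, $\mathbf y_1=\mathbf v$. For $t\ge2$, the point $\mathbf y_t$ lies between $\mathbf x_{t-1}$ and $\mathbf z_{t-1}$, and $a_t\le2a_{t-1}$. Thus $\sum a_t\|\mathbf y_t-\mathbf v\|^2\le10AU$. Since also $\|\mathbf x_k-\mathbf v\|^2\le U$,

$$
\sum a_t\|\mathbf z_t-\mathbf y_t\|^2\le22AU,\qquad\sum a_t\|\mathbf x_k-\mathbf y_t\|^2\le22AU. \tag{20}
$$

*Step 5: the part $e_t$.* By (14) with $\eta=k^{-2}$,

$$
\langle\nabla e_t(\mathbf y_t),\mathbf z_t-\mathbf x^*\rangle\ge2e_t(\mathbf y_t)-\frac{\sqrt{2e_t(\mathbf y_t)}}k\|\mathbf z_t-\mathbf y_t\|\ge e_t(\mathbf y_t)-\frac{\|\mathbf z_t-\mathbf y_t\|^2}{2k^2}.
$$

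Using (20) and $A\le ak^2$, we obtain

$$
\sum a_t\langle\nabla e_t(\mathbf y_t),\mathbf z_t-\mathbf x^*\rangle\ge\sum a_te_t(\mathbf y_t)-11aU. \tag{21}
$$

Relations (14) and (15) also give

$$
\frac{\rho^2(\mathbf x_k,\mathcal X)}{2c}\le F_k(\mathbf x_k)+2e_t(\mathbf y_t)+\frac{\|\mathbf x_k-\mathbf y_t\|^2}{k^2}.
$$

Multiply by $a_t/4$, sum, and use (20):

$$
\frac A{8c}\rho^2(\mathbf x_k,\mathcal X)\le\frac A4F_k(\mathbf x_k)+\frac12\sum a_te_t(\mathbf y_t)+\frac{11}2aU. \tag{22}
$$

All penalties are nonnegative and $a\le1/40$. Hence (18), (19), (21), and (22) combine to give

$$
\mathbb E\sum a_t\langle\mathbf g_t,\mathbf z_t-\mathbf x^*\rangle\ge\mathbb E\Big[\frac A{8c}\rho^2(\mathbf x_k,\mathcal X)-\frac Z4-\frac U2\Big]. \tag{23}
$$

*Step 6: the cost.* For private costs, let $\bar{\boldsymbol\epsilon}_t$ be the average subgradient error. Assumptions 2 and 4 give

$$
\mathbb E\big[\varphi_t(\mathbf z_t)-\varphi_t(\mathbf x^*)\big]\ge\mathbb E\big[\phi(\mathbf z_t)-\phi(\mathbf x^*)-(2L+\|\bar{\boldsymbol\epsilon}_t\|)\|\mathbf z_t-\mathbf z_{t-1}\|\big]
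$$

and $\mathbb E(2L+\|\bar{\boldsymbol\epsilon}_t\|)^2\le G^2$. By Young's inequality, convexity, and $\sum a_t^2\le2A^2/k$,

$$
\sigma\,\mathbb E\sum a_t\big(\varphi_t(\mathbf z_t)-\varphi_t(\mathbf x^*)\big)\ge\mathbb E\Big[\sigma A\big(\phi(\mathbf x_k)-\phi(\mathbf x^*)\big)-\frac Z4\Big]-\frac{2\sigma^2G^2A^2}k. \tag{24}
$$

For a known cost, (24) holds with $G=0$ by convexity alone.

By optimality, some $\mathbf q\in\partial\phi(\mathbf x^*)$ satisfies $\langle\mathbf q,\mathbf y-\mathbf x^*\rangle\ge0$ for all $\mathbf y\in\mathcal X$. Since $\|\mathbf q\|\le L$, strong convexity gives

$$
\phi(\mathbf x_k)-\phi(\mathbf x^*)\ge\frac\delta2\|\mathbf x_k-\mathbf x^*\|^2-L\rho(\mathbf x_k,\mathcal X).
$$

Insert this inequality, (23), and (24) into (17). The terms in $Z$ and $U$ cancel. The bound $\sigma AL\rho\le A\rho^2/(8c)+2c\sigma^2L^2A$ then gives (16). $\square$

*Proof of Theorem 6.* Let $D_j$ be the mean square error of the output of epoch $j$, and let $D_{-1}\le4L^2/\delta^2$ be the initial error. Sum (16) over the $Q$ blocks of epoch $j$. Since $\sigma=16/(\delta QA)$, convexity gives

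$$
8D_j\le D_{j-1}+\frac{512}{\delta^2}\Big(\frac{cL^2}{QA}+\frac{G^2}{Qk}\Big).
$$

We have $Qk=2^j$ and $QA\ge Qak^2/2=2^j\min\{k,n\}/80$. Therefore

$$
D_j\le\frac{D_{j-1}}8+B(2^j),\qquad B(t)=\frac{64}{\delta^2t}\Big(\frac{80cL^2}{\min\{K,t,n\}}+G^2\Big).
$$

The function $B$ is decreasing and satisfies $B(t/2)\le4B(t)$. Also $D_{-1}\le B(1)$. Induction gives $D_j\le2B(2^j)$.

The last epoch completed by round $T$ has $2^j>T/4$, so its error is at most $32B(T)$. Finally, $K\ge S_\theta/8$, and hence $\min\{K,T,n\}\ge\min\{n,S\}/8$. This proves the theorem. $\square$

## 6. Conclusion

We have determined, up to universal constants, the best error that sufficiently many agents can achieve with random projections under drifting distributions. The result is formula (4), which holds for large $c$ and unrestricted dimension, for a known cost, and for private costs in the range of Corollary 7. With unrestricted drift, additional agents give no worst-case improvement. For $\theta\ge c^{-3/2}$, the speedup is limited to order $\theta^{-1/3}$, and below this threshold the limit becomes $1/(c\theta)$.

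Several cases are not settled here. The lower bound requires high dimension and forbids later projections onto a stored component. The upper bound does not count multihop communication delays. For $n<S$, our bounds differ by logarithmic factors when $n\le\min\{c,c^2\theta\}$, and we do not prove a matching bound outside that range.

## References

[1] J. Zhu, P. Xie, Q. Wu, M. Zhang, R. Zheng, J. Guan, and C. Xu, "Distributed constrained stochastic subgradient algorithms based on random projection and asynchronous broadcast over networks," *Mathematical Problems in Engineering*, 2017.

[2] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, no. 2, pp. 225–253, 2011.

[3] S. Lee and A. Nedić, "Distributed random projection algorithm for convex optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 7, no. 2, pp. 221–229, 2013.

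[4] S. Lee and A. Nedić, "Asynchronous gossip-based random projection algorithms over networks," *IEEE Transactions on Automatic Control*, vol. 61, no. 4, pp. 953–968, 2016.

[5] M. Wang, Y. Chen, J. Liu, and Y. Gu, "Random multi-constraint projection: stochastic gradient methods for convex optimization with many constraints," arXiv:1511.03760, 2015.

[6] I. Necoara, P. Richtárik, and A. Patrascu, "Randomized projection methods for convex feasibility: conditioning and convergence rates," *SIAM Journal on Optimization*, vol. 29, no. 4, 2019.

[7] B. Woodworth and N. Srebro, "An even more optimal stochastic optimization algorithm: minibatching and interpolation learning," arXiv:2106.02720, 2021.

[8] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[9] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757, 2026.

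[10] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," in *Advances in Neural Information Processing Systems*, 2021.

[11] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" in *International Conference on Machine Learning*, 2023.

[12] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, vol. 63, no. 5, pp. 1227–1244, 2015.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, 2016.

[15] K. Mishchenko and P. Richtárik, "A stochastic penalty model for convex and nonconvex optimization with big constraints," arXiv:1810.13387, 2018.

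[16] G. Lan, "An optimal method for stochastic composite optimization," *Mathematical Programming*, vol. 133, pp. 365–397, 2012.

[17] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, pp. 201–235, 2016.

[18] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, MSRI Publications, vol. 31, pp. 1–58, 1997.
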